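# Logarithmic Regret and Its Optimal Constant for Bandits Limited by Several Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a budget-limited multi-armed bandit, every pull uses up part of a fixed budget. For one budget and known costs, Tran-Thanh, Chapman, Rogers and Jennings proved that regret against the optimal policy can be kept logarithmic in the budget. We extend their theorem to any number of budgets, with unknown random costs that may be correlated with the rewards. We give two policies. The first has logarithmic regret whenever the fractional knapsack problem has no ties, without the non-degeneracy assumption on the budgets that earlier results for this setting require. The second keeps this guarantee and, for non-degenerate budgets, attains an explicit leading constant. We prove that no consistent policy has a smaller constant.

## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly chooses among $K$ arms with unknown reward distributions. Its regret is the expected reward it loses by not knowing them. Upper confidence bound policies keep the regret logarithmic in the number of pulls (Auer et al., 2002), and the best coefficient of the logarithm is known (Lai and Robbins, 1985; Burnetas and Katehakis, 1996).

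Often, however, it is resources that limit the agent. Tran-Thanh et al. (2012) studied the case in which each arm has a known cost and one budget $B$ pays for all pulls. Their policies, KUBE and fractional KUBE, approximately solve an optimistic knapsack problem on the residual budget at each step. Their main theorem bounds the regret against the optimal policy by $O(\ln B)$.

Later work took two directions. The first allows random costs or sharpens the constant. Ding et al. (2013), Xia et al. (2015) and Cayci et al. (2020) treat one budget with random costs, and Watanabe et al. (2017) obtain the optimal constant for Bernoulli costs and rewards. Optimal constants are also known for average or per-round constraints with known costs (Burnetas et al., 2017, 2018; Luedtke et al., 2019).

The second direction allows several budgets and is known as bandits with knapsacks (Badanidiyuru et al., 2018). Flajolet and Jaillet (2015) prove logarithmic regret for deterministic costs. For several budgets with random costs, the logarithmic bounds that we know of assume that the linear programming (LP) relaxation is non-degenerate (Flajolet and Jaillet, 2015; Li et al., 2021; Kumar and Kleinberg, 2022), or impose a best-arm condition with one resource besides time (Sankararaman and Slivkins, 2021). They do not identify the optimal constant.

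Non-degeneracy cannot be removed from an analysis that compares the agent with the LP. At a degenerate budget, even a policy that knows the distributions can fall short of the LP value by the square root of the budget. We therefore return to the benchmark of Tran-Thanh et al., the optimal policy itself. Our contributions are:

- We introduce V-KUBE and prove that its regret is logarithmic for any number of budgets and unknown random costs, at degenerate and non-degenerate budgets alike. Its assumption on the instance holds for almost every vector of mean rewards. With one budget, it says that the best arm is unique.
- We introduce screened V-KUBE, which also attains the optimal leading constant at non-degenerate budgets, for arbitrary distributions on known compact sets. We prove the matching lower bound.

To our knowledge, both results are new for two or more budgets with random costs.

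Several ingredients come from earlier work. Optimistic knapsack planning appears in KUBE and in Agrawal and Devanur (2014). Handling degeneracy through a hindsight optimum, by acting only on large coordinates of a re-solved LP, comes from online allocation (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera and Banerjee, 2021). Identifying an optimal basis and then exhausting its resources follows Li et al. (2021), and steering the residual budget by its drift follows Flajolet and Jaillet (2015) and Kumar and Kleinberg (2022). Our constant combines the reduced costs of Burnetas et al. (2017) with the dual divergence formula of Honda and Takemura (2010).

Section 2 gives the model and Section 3 the algorithms. Section 4 proves the bounds, Section 5 evaluates them in two cases, and Section 6 concludes.

## 2 Model Description

There are $K$ arms and $d$ resources. Throughout, $\|\cdot\|$ is the $\ell_1$ norm or its operator norm. Inequalities and positive parts of vectors are taken coordinatewise.

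A pull of arm $i$ yields a reward $X$ and a cost vector $C$, both observed. The pair is drawn independently of the past from an unknown distribution $\nu_i$ on a known compact set
$$\Omega_i\subseteq\{(X,C)\in[0,1]\times\mathbb R_+^d:\ c_{\min}\le\|C\|\le1\},$$
where $c_{\min}>0$ is known. Individual coordinates of $C$ may be zero. Let $\mu_i$ and $c_i$ be the mean reward and mean cost vector of arm $i$, and let $c=(c_{ki})$ be the matrix with columns $c_i$.

The agent knows its budget vector $B\in(0,\infty)^d$. A run ends when the agent stops or when a pull overdraws some resource. An overdrawing pull earns nothing, and we call the other pulls *paid*. A time horizon is a resource that every pull consumes equally.

Let $\mathrm{OPT}(B)$ be the supremum of the expected total reward over all adaptive policies, including those that know the $\nu_i$. The regret of a policy is
$$R(B)=\mathrm{OPT}(B)-\mathbf E[\text{total reward of the policy}].$$
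We write
$$T=\lceil 2\|B\|/c_{\min}\rceil+2,\qquad \ell=\ln T.$$
No run has more than $T$ pulls, and $\ell=\ln\|B\|+O(1)$ for large budgets.

After rescaling the costs, the model of Tran-Thanh et al. (2012) is the case $d=1$ and $\Omega_i=[0,1]\times\{c_i\}$. There the agent can stop instead of overdrawing, and $R(B)$ is exactly their regret.

## 3 The Algorithms

Both algorithms use the fractional knapsack problem, so we describe it first.

### 3.1 The Fractional Knapsack Problem

For $y\in\mathbb R^d_+$, let $\mathrm{LP}(y)$ be the maximisation problem in
$$f(y)=\max\{\mu\cdot z:\ z\ge0,\ cz\le y\}=\min\{\lambda\cdot y:\ \lambda\ge0,\ \lambda\cdot c_i\ge\mu_i\ \text{for all } i\}.\tag{1}$$
The minimum is attained at one of finitely many dual vertices.

An instance is *tie-free* if $\mathrm{LP}(y)$ has a unique solution for every $y\ge0$. For $d=1$ and $\mu\ne0$, this means that exactly one arm maximises $\mu_i/c_i$. In general, two solutions force the active constraints at an optimal dual vertex to be linearly dependent, which imposes a nontrivial linear equation on $\mu$. Hence, for any $c$, every $\mu$ outside finitely many hyperplanes is tie-free.

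We need only a local form of this condition. A budget $B$ is **admissible** if

- $\min_kB_k\ge\ell^4$, and
- $\mathrm{LP}(y)$ has a unique solution for every $y\ge0$ with $\|y-B\|\le T^{2/3}$.

A *basis* is a nonempty set $I$ of arms and a set $J$ of resources such that $A=(c_{ki})_{k\in J,i\in I}$ is square and invertible. It determines

- pull numbers $z=A^{-1}B_J$;
- slacks $\sigma_k=B_k-\sum_{i\in I}c_{ki}z_i$ for $k\notin J$;
- prices $\lambda_J=(A^{\top})^{-1}\mu_I$, with $\lambda_k=0$ for $k\notin J$;
- gaps $g_j=\lambda\cdot c_j-\mu_j$, which vanish for $j\in I$.

The *margin* of the basis is the least of the numbers
$$1/\|A^{-1}\|,\quad z_i/T\ (i\in I),\quad \sigma_k/T\ (k\notin J),\quad \lambda_k\ (k\in J),\quad g_j\ (j\notin I).\tag{2}$$

A budget is **regular** if some basis has positive margin. This is the usual assumption of a unique, non-degenerate LP solution. By complementary slackness, the basis is unique and its $z$ and $\lambda$ solve (1). The basis keeps a positive margin when the budget is rescaled or slightly perturbed. So if $b$ is regular, then $\beta b$ is admissible for all large $\beta$. Admissible budgets need not be regular.

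### 3.2 V-KUBE

Let $N_i$ be the current number of pulls of arm $i$, let $\hat\mu_i$ and $\hat c_i$ be its empirical means, and let $x$ be the residual budget. With $r_i=\sqrt{2\ell/N_i}$, put
$$\bar\mu_i=\hat\mu_i+r_i,\qquad \underline c_{ki}=\max\Big\{\hat c_{ki}-r_i,\ \min_{(X,C)\in\Omega_i}C_k\Big\}.$$

> **Algorithm 1 (V-KUBE).** Pull each arm once. Then repeat until a resource is overdrawn:
>
> 1. Find a *plan* $n\in\mathbb R_+^K$ that maximises $\bar\mu\cdot n$ subject to $\underline c\,n\le x$ and $\|n\|\le\|x\|/c_{\min}$.
> 2. Pull an arm that maximises $n_i+n_i^2/N_i$.

The letter V stands for variance. Suppose that we predict the cost of $n_i$ future pulls from $N_i$ past ones. The error has variance proportional to $n_i+n_i^2/N_i$, where the first term is future noise and the second is estimation error. V-KUBE pulls the arm for which this quantity is largest. KUBE, in contrast, samples arms in proportion to the plan.

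With one budget and known costs, the plan can be taken to use a single arm. V-KUBE then uses the index of fractional KUBE, with $\ln T$ in place of $\ln t$.

### 3.3 Screened V-KUBE

To reach the optimal constant, the second algorithm tests each apparently useless arm separately against estimated prices. Let $\varepsilon=\ell^{-1/20}$. Margins are always computed at the initial budget $B$.

> **Algorithm 2 (screened V-KUBE).** If any check below fails, run V-KUBE from scratch on the residual budget, with the same $\ell$.
>
> 1. Pull each arm $\lceil\sqrt\ell\rceil$ times. Check that some basis $(I,J)$ has margin at least $2\varepsilon$ under the empirical means.
> 2. Pull each arm in $I$ another $\lceil\ell^3\rceil$ times, and replace its estimates by the means of these new samples. Check that $(I,J)$ now has margin at least $\varepsilon$. Fix the resulting estimates $\hat A$ and $\hat\lambda$.
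> 3. For each $j\notin I$, draw new samples and compute $\hat U=X-\hat\lambda\cdot C+\ell^{-1/2}$ for each one. Discard $j$ as soon as $\prod_s(1-\alpha\hat U_s)\ge\ell^2T$ for some $\alpha\in\{1/\ell,2/\ell,\dots,\lfloor\ell^2\rfloor/\ell\}$ with $\alpha\max_{\Omega_j}\hat U<1$. Check that this happens within $\lceil\ell^2\rceil$ pulls.
> 4. Until a resource is overdrawn, pull an arm of $I$ with the largest coordinate of $\hat A^{-1}x_J$.

## 4 Performance Analysis

We first bound the regret of V-KUBE, then that of screened V-KUBE, and finally prove the lower bound. Constants, including those in $O(\cdot)$, may depend on the instance but never on $B$. Since $R(B)\le T$ and $\ell\ge1$, we may assume that $T$ exceeds any given constant.

**Theorem 1 (Main result 1).** *For every instance there is a constant $a$, depending only on $K,d,c_{\min},\mu$ and $c$, such that the regret of V-KUBE satisfies*
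$$R(B)\le a\ln T$$
*for every admissible budget $B$. On a tie-free instance, this covers every $B$ with $\min_kB_k\ge(\ln T)^4$.*

Besides optional stopping, Wald's identity and Ville's inequality, we use two classical results.

**Theorem 2 (Hoeffding, 1963).** *If $Z$ takes values in an interval of length $w$, then $\mathbf Ee^{\theta Z}\le\exp(\theta\mathbf EZ+\theta^2w^2/8)$. A sum of $n$ independent $[0,1]$-valued variables deviates from its mean by at least $t$ with probability at most $2e^{-2t^2/n}$.*

**Theorem 3 (Hoffman, 1952).** *For every matrix $F$ there is a constant $H_F$ such that, for all $z$ and all $h$ for which $\{v:Fv\le h\}$ is nonempty, the distance from $z$ to this set is at most $H_F\|(Fz-h)_+\|$.*

The proof of Theorem 1 compares V-KUBE with a vector $M$ of pull numbers chosen with knowledge of all realised costs. We show that, after $O(\ell)$ initial pulls of each arm, V-KUBE exceeds no coordinate of $M$ until its counts are within $O(\ell)$ of $M$.

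We begin by replacing the budget constraint with a penalty:
$$\Phi_y(z)=\mu\cdot z-\Lambda\|(cz-y)_+\|.$$

**Lemma 4.** *There are constants $\Lambda,H>0$ such that, for all $y\ge0$ and $z\ge0$, the distance from $z$ to the solution set of $\mathrm{LP}(y)$ is at most $H\,(f(y)-\Phi_y(z))$. In particular, $\Phi_y(z)\le f(y)$.*

*Proof.* Let $\Lambda-1$ be the largest coordinate of any dual vertex, and let $v=(cz-y)_+$. By (1),
$$\mu\cdot z\le f(y+v)\le f(y)+(\Lambda-1)\|v\|.$$
So $f(y)-\Phi_y(z)$ is at least $\|v\|$. It is also at least $f(y)-\mu\cdot z$. Apply Theorem 3 to the system $z\ge0$, $cz\le y$, $\mu\cdot z\ge f(y)$, whose matrix $F$ does not depend on $y$, and take $H=2H_F$. ∎

Draw $T$ outcomes of each arm in advance, so that its $s$-th pull reveals its $s$-th outcome. For $z\in[0,T]^K$, let $Q(z)$ be the total cost of the first $z_i$ outcomes of each arm $i$, interpolated linearly between integers. Put $\xi(z)=Q(z)-cz$.

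Let $\mathcal E$ be the following event. For every arm, every reward or cost coordinate, and every block of $m$ consecutive outcomes, the block sum is within $\sqrt{2\ell m}$ of its mean. Theorem 2 and a union bound give $P(\mathcal E^c)=O(T^{-2})$. On $\mathcal E$,
$$\|\xi(z)-\xi(z')\|=O(\omega(z-z')),\qquad\text{where }\ \omega(v)=1+\sum_i\sqrt{\ell|v_i|}.\tag{3}$$
The term $1$ covers the interpolation. For each fixed $\eta>0$, the arithmetic–geometric mean inequality gives
$$\omega(v)\le\eta\|v\|+O(\ell).\tag{4}$$

Algorithm 2 may call V-KUBE after spending a little. We therefore fix an admissible $B$ and allow any starting budget $B'\le B$ with $\|B-B'\|\le\ell^4/2$. Define
$$G(z)=\mu\cdot z-\Lambda\|(Q(z)-B')_+\|,\qquad \Pi(B')=\mathbf E\max_{z\in[0,T]^K}G(z),$$
and let $M$ be a maximiser of $G$.

Under any policy started from $B'$, the vector $N^-$ of paid pulls satisfies $G(N^-)=\mu\cdot N^-$. By Wald's identity, the expected reward is within $1$ of $\mathbf E[\mu\cdot N^-]$. Taking $B'=B$, and then using that $G$ is $\Lambda$-Lipschitz in the budget, we obtain
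$$\mathrm{OPT}(B)\le\Pi(B)+1\le\Pi(B')+\Lambda\|B-B'\|+1.\tag{5}$$

Theorem 1 rests on the next three lemmas.

**Lemma 5.** *On $\mathcal E$, every $z\in[0,T]^K$ satisfies*
$$\|z-M\|\le2H\,(G(M)-G(z))+O(\ell).$$

**Lemma 6.** *There is a constant $a_1$ such that the following holds on $\mathcal E$. At any step of V-KUBE with counts $N$ and plan $n$, let $s=\max_j(n_j+n_j^2/N_j)$ and $h=\|(N-M)_+\|$. Then*
$$\|N+n-M\|\le a_1\big(h+\sqrt{\ell s}+\ell\big).$$

**Lemma 7.** *Started from $B'$, V-KUBE has expected reward at least $\Pi(B')-O(\ell)$.*

*Proof of Lemma 5.* Put $y=B'-\xi(M)$. By (3),
$$\|y_+-B\|\le\ell^4/2+O(\sqrt{T\ell})\le T^{2/3}.$$
So $\mathrm{LP}(y_+)$ has a unique solution $z^*$, and $\|z^*\|\le\|y_+\|/c_{\min}\le T$. Since $cz\ge0$, the functions $\Phi_y$ and $\Phi_{y_+}$ differ by a constant. Lemma 4 therefore gives
$$\|z-z^*\|\le H\,(\Phi_y(z^*)-\Phi_y(z)).\tag{6}$$
Next, $Q(z)-B'=cz-y+\xi(z)-\xi(M)$, so
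$$G(M)=\Phi_y(M),\qquad |G(z)-\Phi_y(z)|=O(\omega(z-M)).\tag{7}$$

Since $G(z^*)\le G(M)$, (7) yields $\Phi_y(z^*)-\Phi_y(M)=O(\omega(z^*-M))$. Applying (6) at $z=M$ and then (4) gives $\|z^*-M\|=O(\ell)$. Hence also $\Phi_y(z^*)-\Phi_y(M)=O(\ell)$.

For general $z$, (6) and (7) now give
$$\|z-M\|\le H\,(G(M)-G(z))+O(\omega(z-M))+O(\ell).$$
By (4), the middle term is at most $\frac12\|z-M\|+O(\ell)$. Rearranging proves the lemma. ∎

*Proof of Lemma 6.* The residual budget is $x=B'-Q(N)\ge0$. For $v\ge0$ with $N+v\in[0,T]^K$, (3) gives
$$G(N+v)=\mu\cdot N+\Phi_x(v)+O(\omega(v)).\tag{8}$$
This applies to $u=(M-N)_+$. It also applies to $n$, because $\|N\|+\|n\|\le\|B'\|/c_{\min}\le T$.

The vector $N+u$ exceeds $M$ by a total of $h$, and each pull has cost of norm at most $1$. Hence
$$G(N+u)\ge G(M)-\Lambda h.\tag{9}$$

On $\mathcal E$ we have $0\le\bar\mu_j-\mu_j\le2r_j$ and $0\le c_{kj}-\underline c_{kj}\le2r_j$. Every solution of $\mathrm{LP}(x)$ is thus a feasible plan, so $\bar\mu\cdot n\ge f(x)\ge\Phi_x(u)$. Since $\underline c\,n\le x$ and $r_jn_j\le\sqrt{2\ell s}$,
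$$\Phi_x(n)\ge\bar\mu\cdot n-O\Big(\sum_jr_jn_j\Big)\ge\Phi_x(u)-O(\sqrt{\ell s}).\tag{10}$$

Write $z=N+n$. From $n_j\le s$ we get $\omega(n)\le1+K\sqrt{\ell s}$. From $u_j\le n_j+|z_j-M_j|$ we get $\omega(u)\le\omega(n)+\omega(z-M)$. Combining (8), (9) and (10),
$$G(M)-G(z)=O\big(h+\sqrt{\ell s}+\omega(z-M)\big).$$
Substitute this into Lemma 5 and absorb the last term using (4). ∎

*Proof of Lemma 7.* Work on $\mathcal E$. Let $c_+$ be the least positive entry of $c$, and set
$$L=\ell\max\{4a_1^2,\ 32/c_+^2\}.$$
Call a pull of arm $i$ *early* if $N_i<L$ just before it, and *late* otherwise. There are at most $K(L+1)$ early pulls. We claim that just before some late pull, of arm $i$ say,
$$h\le K(L+1)\quad\text{and}\quad n_i=O(\ell).\tag{11}$$

*Case 1: some late pull has $N_i+1>M_i$.* Take the first such pull. Just before it, $N_j\le\max\{M_j,L+1\}$ for every $j$, so $h\le K(L+1)$. The selection rule gives $s=n_i+n_i^2/N_i$. By Lemma 6 and $N_i\ge4a_1^2\ell$,
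$$n_i-1\le\|N+n-M\|\le O(\ell)+a_1\sqrt{\ell n_i}+n_i/2.$$
Thus $n_i=O(\ell)$.

*Case 2: no late pull has $N_i+1>M_i$.* Then $h\le K(L+1)$ throughout the run. The run ends by overdrawing some resource $k$. Since $B'_k\ge\ell^4/2>K(L+1)$, some late pull consumes a positive amount of $k$. Take the last such pull, and let $i$ be its arm.

Only early pulls consume $k$ afterwards, so $x_k\le1+K(L+1)$ just before this pull. Almost surely $c_{ki}>0$, and then $\underline c_{ki}\ge c_+-2r_i\ge c_+/2$. Feasibility of the plan gives $n_i\le2x_k/c_+=O(\ell)$. This proves (11).

At the pull given by (11), $s\le n_i+n_i^2/L=O(\ell)$. Hence $\|n\|\le Ks=O(\ell)$, and Lemma 6 gives $\|N-M\|=O(\ell)$. All pulls counted in $N$ were paid, so
$$\mu\cdot N^-\ge\mu\cdot M-O(\ell)\ge G(M)-O(\ell).$$
Take expectations. Since $G(M)\le KT$, the event $\mathcal E^c$ contributes $O(1)$. ∎

*Proof of Theorem 1.* Combine Lemma 7 for $B'=B$ with (5). Every constant used so far depends only on $K,d,c_{\min},\mu$ and $c$. ∎

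We now turn to the leading constant. Given a basis with prices $\lambda$, let $U=X-\lambda\cdot C$ be the reward net of priced costs. Its mean under $\nu_j$ is $-g_j$. For $g_j>0$, define
$$w_j=\max_{\Omega_j}U,\qquad D_j=\sup\big\{\mathbf E_{\nu_j}\ln(1-\alpha U):\ \alpha\ge0,\ \alpha w_j<1\big\}.$$
The derivative at $\alpha=0$ is $g_j$, so $D_j>0$. Also, $D_j=\infty$ exactly when $w_j\le0$. This is the dual form of the least Kullback–Leibler divergence from $\nu_j$ to a distribution on $\Omega_j$ with positive net reward (Honda and Takemura, 2010).

For a regular budget $b$, with positive-margin basis $(I,J)$, let
$$\kappa(b)=\sum_{j\notin I}\frac{g_j}{D_j},$$
where terms with $D_j=\infty$ are zero.

**Theorem 8 (Main result 2).** *On every instance, screened V-KUBE has regret $O(\ln T)$, uniformly over admissible budgets. Moreover, for every regular $b$,*
$$\limsup_{\beta\to\infty}\frac{R(\beta b)}{\ln\beta}\le\kappa(b).$$

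We need three lemmas, which concern the checks, the last step and the tests. Let $\mathcal E_2$ be the event that all estimates computed in Step 2 are within $1/\ell$ of the true means.

**Lemma 9.** *Suppose that $\|A^{-1}\|\le1/\varepsilon$ for some true or estimated means, and change each mean by at most $\delta\le\varepsilon^3$. Then $(I,J)$ remains a basis, and each quantity in (2) changes by $O(\delta/\varepsilon^2)$. All these quantities except the gaps depend only on the arms in $I$.*

**Lemma 10.** *Let $(I,J)$ have positive true margin at $B$, with all $z_i$ and $\sigma_k$ at least $\varepsilon T/2$. Let $\hat A\ge0$ be within $1/\ell$ of $A$ in each entry. Then Step 4, started from a budget $x^0$ with $0\le x^0\le B$ and $\|B-x^0\|\le\ell^4$, has expected reward at least $\lambda\cdot x^0-O(\varepsilon^{-2})$.*

**Lemma 11.** *Condition on any history in which $\mathcal E_2$ holds and the test of arm $j$ begins. Let $g_j$ be the true gap for the chosen basis.*

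*(a) If $g_j\le0$, then $j$ is discarded with probability at most $1/T$.*

*(b) If $g_j>0$, fix $\psi\in(0,D_j)$. For large $T$, the test has expected length at most $\ell/\psi$, and it discards $j$ with probability $1-O(1/T)$.*

*Proof of Lemma 9.* The quantity $1/\|A^{-1}\|=\min_{\|v\|=1}\|Av\|$ changes by $O(\delta)$. So the new matrix $A'$ is invertible, with $\|A'^{-1}\|\le2/\varepsilon$. Hence $A'^{-1}-A^{-1}=A'^{-1}(A-A')A^{-1}$ has norm $O(\delta/\varepsilon^2)$. The rest follows from the definitions, because $\|B\|\le T$ and all means lie in $[0,1]$. ∎

*Proof of Lemma 10.* There are finitely many true bases, so $\|A^{-1}\|$, $\|\hat A^{-1}\|$ and $\|\lambda\|$ are $O(1)$. Write $m=|I|$, $y=\hat A^{-1}x_J$ and $S=\sum_iy_i$. A pull of arm $i$ changes $y$ by a vector of norm at most a constant $a_2$. The mean change is $-e_i+O(1/\ell)$, where $e_i$ is the $i$-th unit vector.

The rows of $\hat A$ are nonnegative, and their sums are bounded away from zero because $\|\hat A^{-1}\|=O(1)$. So there is a constant $a_3\ge a_2$ such that $\min_iy_i>a_3$ implies $x_k\ge1$ for all $k\in J$.

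For now, ignore the resources outside $J$, and run Step 4 until the first time $\tau$ at which $\min_iy_i\le a_3$. Up to $\tau$ we have $y\ge0$, and no resource in $J$ is overdrawn. Initially $y_i\ge\varepsilon T/4$ for all $i$, and $S\le a_4T$ for a constant $a_4$. Each pull lowers $S$ by at least $1/2$ on average, so $\mathbf E\tau=O(T)$.

*The unspent budget is small.* Put
$$\gamma=\frac{\varepsilon}{4a_4},\qquad\theta=\frac{\gamma}{4a_2^2},\qquad\rho=\frac\theta{2m},\qquad Y_i=\gamma S-y_i.$$
For large $T$ we have $\gamma\le1/(2m)$. Initially $Y_i\le0$, and the increments of $Y_i$ lie in $[-2a_2,2a_2]$. There are three observations.

- If an arm other than $i$ is pulled, the mean increment of $Y_i$ is $-\gamma+O(1/\ell)\le-\gamma/2$. By Theorem 2, $e^{\theta Y_i}$ does not increase in expectation.
- If arm $i$ is pulled, then $y_i\ge S/m$, so $Y_i\le-S/(2m)$. Hence $e^{\theta Y_i}$ increases by at most $O(\theta)e^{-\rho S}$.
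- At every pull, Jensen's inequality shows that $e^{-\rho S}$ increases in expectation by at least $(\rho/2)e^{-\rho S}$.

Thus, for a constant $a_5$, the process $e^{\theta Y_i}-a_5e^{-\rho S}$ stopped at $\tau$ is a supermartingale bounded below by $-a_5$. It follows that $\mathbf Ee^{\theta Y_i(\tau)}\le1+a_5$. At time $\tau$, some $i$ has $Y_i\ge\gamma S-a_3$. Summing over $i$ gives $\mathbf Ee^{\theta\gamma S_\tau}=O(1)$. Since $\theta\gamma$ is a constant multiple of $\varepsilon^2$,
$$\mathbf ES_\tau=O(\varepsilon^{-2}),\qquad\mathbf ES_\tau^2=O(\varepsilon^{-4}).$$
We have $\mu_i=\lambda\cdot c_i$ on $I$, and $\lambda$ vanishes outside $J$. By Wald's identity, the expected reward up to $\tau$ is
$$\lambda\cdot x^0-\mathbf E[\lambda\cdot x_\tau]=\lambda\cdot x^0-O(\varepsilon^{-2}).$$

*The other resources rarely run out.* Let $N$ count the pulls up to $\tau$, and let $\zeta$ be their total cost minus $cN$. As a stopped martingale with bounded increments, $\zeta$ satisfies $\mathbf E\|\zeta\|^2=O(T)$. Put $V=\ell^4+S_\tau+\|\zeta\|$, so that $\mathbf EV^2=O(T)$.

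From $AN=x^0_J-x_{\tau,J}-\zeta_J$ we get $\|N-z\|=O(V)$. Therefore $\tau=O(T+V)$, and $x_{\tau,k}\ge\sigma_k-O(V)$ for $k\notin J$.

Let $\mathcal B$ be the event that $x_{\tau,k}<0$ for some $k\notin J$. Markov's inequality for $V^2$ gives $P(\mathcal B)=O(1/(\varepsilon^2T))$. Costs are nonnegative, so outside $\mathcal B$ all $\tau$ pulls are paid in the real run. By Cauchy–Schwarz, the expected reward lost on $\mathcal B$ is at most
$$\mathbf E[\tau\mathbf 1_{\mathcal B}]=O\Big(TP(\mathcal B)+\sqrt{TP(\mathcal B)}\Big)=O(\varepsilon^{-2}).\qquad∎$$

*Proof of Lemma 11.* The check in Step 2 has passed, so Lemma 9 gives $\|\hat\lambda-\lambda\|=O(\ell^{-9/10})$. Hence $U\le\hat U\le U+2\ell^{-1/2}$ on $\Omega_j$.

(a) Here $\mathbf E\hat U\ge0$, so each product in Step 3 is a nonnegative supermartingale started at $1$. By Ville's inequality, it reaches $\ell^2T$ with probability at most $1/(\ell^2T)$. There are at most $\ell^2$ products.

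(b) Choose $\alpha_0>0$ with $\alpha_0w_j<1$ and $\psi_0=\mathbf E\ln(1-\alpha_0U)>\psi$. For large $T$, the grid point $\alpha$ nearest to $\alpha_0$ is allowed in Step 3, and
$$\ln(1-\alpha\hat U)=\ln(1-\alpha_0U)+o(1)$$
uniformly on $\Omega_j$. The logarithm of its product is thus a random walk with bounded steps of mean $\psi_0+o(1)$.

By Wald's identity, this walk reaches $\ell+2\ln\ell$ in expected time $(1+o(1))\ell/\psi_0\le\ell/\psi$. By Theorem 2, it is below that level after $\lceil\ell^2\rceil$ steps with probability $e^{-\Omega(\ell^2)}$. ∎

*Proof of Theorem 8.* Let $\lambda$ be feasible for the dual in (1). Under any policy, the total priced cost is at most $\lambda\cdot B+\|\lambda\|$. With $N_j$ the total number of pulls of arm $j$, Wald's identity gives
$$\mathbf E[\text{total reward}]\le\lambda\cdot B+\|\lambda\|-\sum_j(\lambda\cdot c_j-\mu_j)\,\mathbf EN_j.\tag{12}$$
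In particular, $\mathrm{OPT}(B)\le\lambda\cdot B+\|\lambda\|$.

Steps 1–3 use $t=O(\ell^3)\le\ell^4/2$ pulls, so they overdraw nothing. Let $x$ be the budget they leave. Call an entry into Step 4 *sound* if $\mathcal E_2$ holds and $g_j>0$ for all $j\notin I$. Given any outcome of Step 1, there are three possibilities.

1. *A check fails.* By Lemma 7 and (5), the subsequent expected reward is at least $\mathrm{OPT}(B)-O(t+\ell)$.
2. *The entry is sound.* By Lemma 9, the hypotheses of Lemma 10 hold. The subsequent expected reward is at least $\lambda\cdot x-O(\ell^{1/10})$, which by (12) is at least $\mathrm{OPT}(B)-O(t+\ell)$.
3. *The entry is not sound.* Theorem 2 bounds the probability that $\mathcal E_2$ fails by $O(T^{-2})$. With Lemma 11(a), this possibility has probability $O(1/T)$, so it contributes $O(1)$ to the regret.

Thus the conditional regret, given any outcome of Step 1, is $O(\ell^3)$.

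Let $\mathcal E_1$ be the event that all estimates in Step 1 are within $\varepsilon^4$ of the true means. By Theorem 2, $P(\mathcal E_1^c)=O(\exp(-2\ell^{1/10}))$, so $\mathcal E_1^c$ contributes $o(1)$. If $\mathcal E_1$ holds and Step 1 finds no basis, then $t=O(\sqrt\ell)$ and the conditional regret is $O(\ell)$.

Suppose instead that $\mathcal E_1$ holds and Step 1 finds a basis. By Lemma 9, this basis has positive true margin, and it passes Step 2 on $\mathcal E_2$. By Lemma 11(b), a sound entry follows with probability $1-O(1/T)$. Lemma 10 and (12) then bound the conditional regret by
$$\mathbf E\big[\lambda\cdot(B-x)-\text{reward in Steps 1–3}\ \big|\ \text{Step 1}\big]+O(\ell^{1/10}).$$
Step 1 contributes $O(\sqrt\ell)$ to this expectation. By Wald's identity, Step 2 contributes zero, and the test of arm $j$ contributes $g_j$ times its expected length. For any fixed $\psi_j\in(0,D_j)$, the conditional regret is therefore at most
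$$\ell\sum_{j\notin I}\frac{g_j}{\psi_j}+O(\sqrt\ell).\tag{13}$$
There are finitely many bases, so the uniform $O(\ell)$ bound follows.

Finally, let $B=\beta b$ with $b$ regular. The true margin is bounded away from zero as $\beta\to\infty$. By Lemma 9, Step 1 finds the basis of $b$ on $\mathcal E_1$ once $\beta$ is large, so (13) applies. Let $\beta\to\infty$ and then $\psi_j\uparrow D_j$. ∎

It remains to show that $\kappa(b)$ cannot be lowered. Fix the sets $\Omega_i$ and a budget direction $b$. Call a policy *consistent* if $R(\beta b)=o(\beta^p)$ for every $p>0$, on every instance for which $\mathrm{LP}(y)$ has a unique solution for all $y$ near $b$. Both of our algorithms are consistent.

**Theorem 12 (Main result 3).** *On every instance for which $b$ is regular, every consistent policy satisfies*
$$\liminf_{\beta\to\infty}\frac{R(\beta b)}{\ln\beta}\ge\kappa(b).$$
*Hence screened V-KUBE has regret $(\kappa(b)+o(1))\ln\beta$.*

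The proof is a change of measure in the manner of Lai and Robbins (1985). The alternative instance may be degenerate at $b$, so we use Lemma 7 to control its optimal value.

**Lemma 13.** *Let $b$ be regular, let $j\notin I$, and suppose that $D_j<\infty$. For every small $\eta>0$, there is a distribution $\nu_j'$ on $\Omega_j$ with*
$$\mathbf E_{\nu'_j}U=\eta w_j>0,\qquad\mathrm{KL}(\nu_j,\nu_j')\le D_j-\ln(1-\eta).$$
*When $\nu_j$ is replaced by $\nu'_j$, the new LP value satisfies $f'(b)>\lambda\cdot b$, and the new LP has a unique solution for all $y$ near $b$.*

*Proof.* For $0<\alpha<1/w_j$, the derivative of $\mathbf E\ln(1-\alpha U)$ is $(1-q(\alpha))/\alpha$, where $q(\alpha)=\mathbf E[1/(1-\alpha U)]$. It is positive near zero.

If the derivative vanishes somewhere, call that point $\alpha^*$, so that $q(\alpha^*)=1$. Otherwise put $\alpha^*=1/w_j$, and Fatou's lemma gives $q(\alpha^*)\le1$. In both cases $\mathbf E\ln(1-\alpha^*U)=D_j$, by concavity in the first and monotone convergence in the second.

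Let $\delta^*$ be a point mass at a maximiser of $U$ on $\Omega_j$. With $q=q(\alpha^*)$, define the probability measures
$$\nu^\circ=\frac{\nu_j}{1-\alpha^*U}+(1-q)\delta^*,\qquad\nu'_j=(1-\eta)\nu^\circ+\eta\delta^*.$$
Then $\mathbf E_{\nu^\circ}U=(q-1)/\alpha^*+(1-q)w_j=0$ and $\mathrm{KL}(\nu_j,\nu^\circ)\le D_j$. The two displayed claims of the lemma follow.

All $z_i$ and $\sigma_k$ are positive at $b$. So we can add a small amount of arm $j$ to the old solution and adjust these variables to remain feasible. This gains $\eta w_j$ per unit added, so $f'(b)>\lambda\cdot b$.

For uniqueness, let $y$ be near $b$, and let $\lambda'$ be an optimal dual vertex of the new $\mathrm{LP}(y)$. Adding $\eta w_j/c_{\min}$ to each coordinate of $\lambda$ gives a feasible point of the new dual. Hence, with $z_i(y)$ and $\sigma_k(y)$ the variables of the old basis at $y$,
$$\sum_{i\in I}z_i(y)(\lambda'\cdot c_i-\mu_i)+\sum_{k\notin J}\sigma_k(y)\lambda'_k=(\lambda'-\lambda)\cdot y\le O(\eta).$$
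Every term on the left is nonnegative, and its coefficient is bounded away from zero. It follows that $\lambda'=\lambda+O(\eta)$.

For small $\eta$, only $d+1$ dual constraints can therefore be active at $\lambda'$: those of the arms in $I$, the resources outside $J$, and arm $j$. They cannot all be active, because the first $d$ force $\lambda'=\lambda$, which violates the last. So the vertex $\lambda'$ has exactly $d$ active constraints, and they are linearly independent. Complementary slackness then determines the primal solution. ∎

*Proof of Theorem 12.* Let $B=\beta b$. Lemma 10 with $\hat A=A$ and $x^0=B$ shows that $\mathrm{OPT}(B)\ge\lambda\cdot B-o(\ell)$. By (12),
$$R(B)\ge\sum_{j\notin I}g_j\,\mathbf EN_j-o(\ell).\tag{14}$$

Fix $j\notin I$ with $D_j<\infty$. Take the instance of Lemma 13 and mark its quantities with primes. For large $\beta$, the budget $B$ is admissible for this instance, so Lemma 7 gives $\mathrm{OPT}'(B)\ge\Pi'(B)-O(\ell)$. Therefore
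$$R'(B)+O(\ell)\ge\mathbf E'\big[\max G'-\mu'\cdot N^-\big],\tag{15}$$
and the quantity in brackets is always nonnegative.

Let $\mathcal F=\{N_j\le\ell^2\}$. On $\mathcal E'$, evaluating $G'$ at the LP solution gives
$$\max G'\ge\beta f'(b)-O(\sqrt{T\ell}).$$
On $\mathcal E'\cap\mathcal F$ we also have
$$\mu'\cdot N^-\le\lambda\cdot c'N^-+\eta w_j\ell^2\le\beta\,\lambda\cdot b+O(\sqrt{T\ell}).$$
So the bracket in (15) is $\Omega(\beta)$ on $\mathcal E'\cap\mathcal F$. Consistency now gives $P'(\mathcal F)\le\beta^{-1+o(1)}$.

For two instances that differ only in arm $j$, and an event $\mathcal F$ determined by the run, $\mathbf EN_j\cdot\mathrm{KL}(\nu_j,\nu'_j)$ is at least the binary relative entropy of $P(\mathcal F)$ with respect to $P'(\mathcal F)$ (Kaufmann et al., 2016, Lemma 1). Hence
$$\mathbf EN_j\cdot\mathrm{KL}(\nu_j,\nu_j')\ge P(\mathcal F)\ln\frac1{P'(\mathcal F)}-\ln2.$$
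For each $\beta$, either $\mathbf EN_j\ge\ell^{3/2}$, or $P(\mathcal F)\ge1-\ell^{-1/2}$ by Markov's inequality. Therefore
$$\liminf_{\beta\to\infty}\frac{\mathbf EN_j}{\ln\beta}\ge\frac1{D_j-\ln(1-\eta)}.$$
Let $\eta\downarrow0$ and substitute into (14). ∎

## 5 Performance Evaluation

We evaluate the bounds analytically in two cases. We report no simulations.

**One budget with known costs.** We use the normalisation $c_j\ge1$ of Tran-Thanh et al. (2012), which changes neither $g_j$ nor $D_j$. Let $I^*$ be the unique arm of highest density $\mu_i/c_i$, and let $d_{\min}$ be its least density advantage over another arm. Put $\Delta_j=\mu_{I^*}-\mu_j$ and $\delta_j=c_j-c_{I^*}$. Then
$$g_j=\Delta_j+\mu_{I^*}\delta_j/c_{I^*}\ge d_{\min}.$$
In both of their regret bounds, the coefficient of $\ln B$ is at least
$$\frac8{d_{\min}^2}\Big(\sum_{\Delta_j>0}\Delta_j+\sum_{\delta_j>0}\frac{\delta_j}{c_{I^*}}\Big)\ge\frac8{d_{\min}^2}\sum_{j\ne I^*}g_j\ge8\sum_{j\ne I^*}\frac1{g_j}.$$

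When $D_j$ is finite, the distribution $\nu^\circ$ in the proof of Lemma 13 has mean reward $\mu_j+g_j$. Pinsker's inequality gives $D_j\ge2g_j^2$. Hence $\kappa\le\sum_{j\ne I^*}1/(2g_j)$, which is at most one sixteenth of their coefficient. Arms with $c_j\mu_{I^*}/c_{I^*}\ge1$ contribute nothing to $\kappa$. In this case $\kappa$ has the form familiar from the known-cost results cited in Section 1.

**Two budgets at a degenerate point.** Arm 1 pays $1$ and consumes one unit of a resource chosen by a fair coin. Arms 2 and 3 pay $1/2$ and have costs $(1,0)$ and $(0,1)$. The unique solution of $\mathrm{LP}(y)$ has $z_1=2\min_ky_k$ and spends the remainder on arm 2 or arm 3. So the instance is tie-free.

Take $B=(\beta,\beta)$ with $\beta$ an integer, so that $f(B)=2\beta$. No run has more than $2\beta$ paid pulls. By the central limit theorem, the first $2\beta-\lceil\sqrt\beta\rceil$ outcomes of arm 1 overdraw a resource with probability bounded away from zero. On that event, every policy earns at most $2\beta-\sqrt\beta/2$. Thus
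$$f(B)-\mathrm{OPT}(B)=\Omega(\sqrt\beta).$$
No logarithmic bound against the LP value is possible here, while Theorems 1 and 8 give regret $O(\ln\beta)$ against the optimal policy.

## 6 Conclusions

We have shown that the logarithmic regret guarantee for budget-limited bandits extends to several budgets with unknown random costs, and that it does not require non-degenerate budgets. For non-degenerate budgets, the optimal coefficient of the logarithm is $\sum_{j\notin I}g_j/D_j$. Screened V-KUBE achieves both guarantees.

Three questions remain. At degenerate budgets we obtain a logarithmic bound but do not identify the best constant. Our theorems also exclude ties near the given budget, and we do not know when logarithmic regret survives ties and degeneracy together. Finally, the constant in Theorem 1 is not optimised and the screening schedule is designed for large budgets, so a sharp bound at small budgets is still open.
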